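\documentclass[11pt,english]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rbar}{\overline{\mathbb{R}}}
\newcommand{\fen}{\partial_{\!F}}
\newcommand{\fsub}{\widehat{\partial}}
\newcommand{\asub}{\partial_{\!A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nt}{\mathcal{N}_{\tau}}
\newcommand{\Pt}{\textup{[P$_\tau$]}}
\newcommand{\Ft}{\textup{[F$_\tau$]}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\Limsup}{Limsup}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

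\begin{document}

\title{The Least Robust Abstract Subdifferential\\ for a Given Dual Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Voisei showed that the core subdifferential lies in the weak-star graph closure
of every abstract subdifferential on a Banach space $X$. This paper decides,
for every linear topology $\tau$ on $X^*$ between the weak-star and norm
topologies, whether there is a least abstract subdifferential with
$\tau$-closed graph. There is one exactly when the dual ball is
$\tau$-countably compact and every nonempty weak-star compact convex set has a
point each of whose $\tau$-neighborhoods contains a slice of that set. The least
subdifferential is then an explicit enlargement of the core, the $\tau$-core.
With no condition on $\tau$, the $\tau$-core is precisely the set of slopes
forced by the fuzzy minimum principle. Among topologies of uniform convergence
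on bounded sets, compact convergence is the finest one admitting a least
subdifferential. That subdifferential has an exact sum rule on every Banach
space and can be much smaller than Ioffe's $A$-subdifferential. For the
Mackey, weak, and norm topologies, existence is equivalent to the Schur
property, reflexivity, and finite dimensionality, respectively. On a
nonnormable Fr\'echet space it always fails.
\end{abstract}

\section{Introduction}

A necessary optimality condition is more informative when the subdifferential
in it is smaller. It is also more convenient when the subdifferential is
robust, in the sense that its graph is closed. Minimality theorems describe how
far these two demands can be met together. A natural setting for them is the
class of abstract subdifferentials of Thibault and Z\u{a}linescu
\cite{Thibault,Zalinescu}, whose only axiom is a minimum principle for
continuous convex perturbations.

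Voisei \cite[Theorem~5]{Voisei} proved that every abstract subdifferential
$\partial$ on a Banach space satisfies
\begin{equation}\label{eq:voisei}
\eth f(x)\subset s\times w^*\text{-}\Limsup_{y\to x}\partial f(y),
\end{equation}
where $\eth$ is the core subdifferential. He also gave a version for the dual
norm topology, and a version on complete metrizable spaces, under different
axioms, for a general linear topology on the dual. These results are lower
bounds and do not produce a least subdifferential: the core of a Lipschitz
function can be empty at every point.

Least objects are known for weak-star convergence. Ioffe proved that his
approximate subdifferentials are minimal under natural axioms
\cite{Ioffe1984,Ioffe1986} and characterized the $G$-subdifferential
axiomatically \cite{Ioffe2012}. Mordukhovich and Shao \cite{MS} proved the
minimality of the sequential limiting subdifferential on Asplund spaces. The
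choice of convergence has a real effect on such constructions; see
\cite{BF,BFG}.

The purpose of this paper is to settle the minimality problem for all linear
topologies $\tau$ between the weak-star and norm topologies, on all Banach
spaces. Single slopes are replaced by $\tau$-small compact convex sets of
slopes, which leads to the $\tau$-core $\eth_\tau$.
Theorem~\ref{thm:intersection} turns \eqref{eq:voisei} into an equality with
$\eth_\tau$ on the left, under a weaker minimum principle. The main result is
Theorem~\ref{thm:main}. It states that a least $\tau$-robust abstract
subdifferential exists if and only if $\tau$ satisfies a countable compactness
condition and a slice condition, and that it is then $\eth_\tau$. When either
condition fails, there is a Lipschitz function and a point at which the
$\tau$-robust abstract subdifferentials have no slope in common.
Theorem~\ref{thm:frechet} excludes all nonnormable Fr\'echet spaces.

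For $\tau=w^*$ the least object is Ioffe's $A$-subdifferential
(Proposition~\ref{prop:compare}), so that case is essentially his. To our
knowledge the criterion, its necessity part in particular, and the resulting
classification of topologies are new. The sufficiency proof adapts two known
devices. One is the slicing of the set of slopes of a Lipschitz function, used
in differentiability theory by Fabian, Preiss, and others; see \cite{FLW,LP}.
The other is the passage from subdifferentiability to sum rules by decoupling
variables, from the theory of trustworthy spaces \cite{Fabian1989,Ioffe2012}.
The necessity proof uses a function whose slope moves slowly along a polygonal
path, together with Ramsey's theorem.

The remaining sections apply the criterion to the usual dual topologies and
compare $\eth_\tau$ with standard generalized gradients. They also show that the
topology matters even in Hilbert space. On a certain smooth curve, the least
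weak-star robust normal cone is the whole space, while the least one for compact
convergence is the classical normal space.

\section{The $\tau$-core and optimal minimality}

Except in Theorem~\ref{thm:frechet}, $X\ne\{0\}$ is a real Banach space, $B^*$ is
the closed unit ball of $X^*$, and $\tau$ is a linear topology on $X^*$ with
\[
w^*\subset\tau\subset s^*,
\]
where $s^*$ is the norm topology. Local convexity of $\tau$ is not assumed. Let
$\Nt$ be the family of balanced $\tau$-open neighborhoods of $0$. Each of them
contains $\delta B^*$ for some $\delta>0$. The Fenchel subdifferential and the
Fenchel $\varepsilon$-subdifferential are written $\fen$ and
$\fen^{\varepsilon}$.

For $f:X\to\Rbar$, let $D(f)$ be the set of points at which $f$ is finite and
near which $f$ is lower semicontinuous (l.s.c.). We give $D(f)$ the metric whose
open balls are
\[
U_f(x;\varepsilon):=\{y\in D(f)\mid \|y-x\|<\varepsilon,\
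|f(y)-f(x)|<\varepsilon\}.
\]
A \emph{subdifferential} assigns a set $\partial f(x)\subset X^*$ to every $f$
and every $x\in D(f)$. Subdifferentials are ordered by inclusion. Closing the
graph of $\partial f$ in $D(f)\times(X^*,\tau)$ gives
\[
\partial^\tau f(x):=s\times\tau\text{-}\Limsup_{y\to x}\partial f(y),
\]
and $\partial$ is \emph{$\tau$-robust} if $\partial^\tau=\partial$.

A \emph{test} for $f$ is a pair $(y,g)$ in which $g:X\to\R$ is convex and
continuous and $y\in D(f)$ is a local minimum point of $f+g$. We consider two
minimum principles.
\begin{description}[leftmargin=3em]
\item[{\Pt}] For every $f$ and every test $(y,g)$ for $f$, one has
$0\in\partial^\tau f(y)+\fen g(y)$.
\item[{\Ft}] For every $f$, every test $(y,g)$ for $f$, every $\varepsilon>0$,
and every $V\in\Nt$, there are $y'\in U_f(y;\varepsilon)$ and $z\in X$ with
$\|z-y\|<\varepsilon$ such that $\partial f(y')+\fen g(z)$ meets $V$.
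\end{description}
Taking $z=y$ shows that \Pt{} implies \Ft. For $\tau=w^*$, \Pt{} is the axiom
[P] that defines abstract subdifferentials in \cite{Voisei}. For $\tau=s^*$,
\Ft{} is the usual fuzzy minimization rule; see \cite[Section~6]{Lassonde}. A
subdifferential given only on some class of functions is covered by assigning
the value $X^*$ to all other functions.

Let $\K$ be the family of nonempty weak-star compact convex subsets of $X^*$.
For $C\in\K$ put $p_C(v):=\max_{c\in C}\langle -v,c\rangle$. This function is
continuous and sublinear, and
\[
p_{C+C'}=p_C+p_{C'},\qquad p_{\delta B^*}=\delta\|\cdot\|,\qquad
\fen p_C(v)\subset\fen p_C(0)=-C .
\]

\begin{definition}[$\tau$-core]
A set $C\in\K$ \emph{supports} $f$ at $y\in D(f)$ if
\[
f(y+v)+p_C(v)\ge f(y)\qquad\text{for all $v$ near $0$}.
\]
For $x\in D(f)$, the \emph{$\tau$-core} $\eth_\tau f(x)$ consists of all $x^*$
such that, for every $\varepsilon>0$, every $\tau$-neighborhood of $x^*$ contains
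a set supporting $f$ at some point of $U_f(x;\varepsilon)$.
\end{definition}

For comparison, by \cite[Theorem~12]{Voisei}, $x^*$ belongs to the core
$\eth f(x)$ exactly when $F:=f-x^*$ satisfies
\begin{equation}\label{eq:core}
\liminf_{r\downarrow0}\frac1r\Bigl(F(x)-\inf_{\|u-x\|\le r}F(u)\Bigr)=0 .
\end{equation}
We use Ekeland's principle \cite{Ekeland} in the following form. If $H$ is
l.s.c.\ and bounded below on a complete metric space and
$H(m_0)<\inf H+\delta r$, then some $m$ with $d(m,m_0)<r$ and $H(m)\le H(m_0)$
minimizes $H+\delta d(\cdot,m)$.

\begin{theorem}\label{thm:intersection}
The $\tau$-core is $\tau$-robust. For every $f:X\to\Rbar$ and $x\in D(f)$,
\[
\eth f(x)\subset\eth_\tau f(x)
=\bigcap\bigl\{\partial^\tau f(x)\mid\partial\text{ satisfies }\Ft\bigr\}.
\]
In particular, $\eth_\tau\subset\partial^\tau$ whenever $\partial$ satisfies
\Pt.
\end{theorem}

\begin{proof}
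If $x^*\notin\eth_\tau f(x)$, there are $U=U_f(x;\varepsilon)$ and a $\tau$-open
set $O\ni x^*$ such that no subset of $O$ supports $f$ at a point of $U$. Then
$U\times O$ misses the graph of $\eth_\tau f$. This proves robustness.

Let $x^*\in\eth f(x)$, $F=f-x^*$, and $\delta>0$. By \eqref{eq:core} and
Ekeland's principle, for arbitrarily small $r$ there is a point $y$ with
$\|y-x\|<r$ and $F(x)-\delta r<F(y)\le F(x)$ that locally minimizes
$F+\delta\|\cdot-y\|$. Thus $x^*+\delta B^*$ supports $f$ at $y$. Since $\delta$
is arbitrary, $x^*\in\eth_\tau f(x)$.

Next let $x^*\in\eth_\tau f(x)$ and let $\partial$ satisfy \Ft. Given
$\varepsilon>0$ and $V\in\Nt$, choose $C\subset x^*+V$ supporting $f$ at some
$y\in U_f(x;\varepsilon)$. Applied to the test $(y,p_C(\cdot-y))$, \Ft{} gives
$y'\in U_f(x;2\varepsilon)$ such that $\partial f(y')$ meets
$C+V\subset x^*+V+V$. Hence $x^*\in\partial^\tau f(x)$.

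Finally let $x^*\notin\eth_\tau f(x)$. Choose $U=U_f(x;\varepsilon)$ and
$V\in\Nt$ so that no subset of $x^*+V+V$ supports $f$ at a point of $U$. Define
\begin{equation}\label{eq:deleted}
\partial h(y):=
\begin{cases}
X^*\setminus(x^*+V),& h=f\text{ and }y\in U,\\
X^*,&\text{otherwise}.
\end{cases}
\end{equation}
This subdifferential is $\tau$-robust, and $x^*\notin\partial f(x)$. It remains
to check \Ft{} for a test $(y,g)$ for $f$ with $y\in U$.

Take $\eta>0$ with $\eta B^*\subset V$, and put
$C:=-\fen^{\eta^2}g(y)$. Since $g$ is Lipschitz near $y$, we have $C\in\K$ and
$\fen g(y+v)\subset-C$ for all small $v$. For such $v$ and any
$u^*\in\fen g(y+v)$,
\[
g(y+v)-g(y)\le\langle v,u^*\rangle\le p_C(v).
\]
So $C$ supports $f$ at $y$, and there is $c\in C\setminus(x^*+V+V)$. The
Br{\o}ndsted--Rockafellar theorem \cite{Phelps} gives $z$ and $z^*\in\fen g(z)$
with $\|z-y\|\le\eta$ and $\|z^*+c\|\le\eta$. Then $-z^*\notin x^*+V$, whence
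$0\in\partial f(y)+\fen g(z)$. As $\eta$ is arbitrarily small, \Ft{} holds.
\end{proof}

\begin{proposition}\label{prop:basic}
If $h$ is $L$-Lipschitz near $x$, then $\eth_\tau h(x)\subset LB^*$. If
$g:X\to\R$ is convex and continuous, then $\eth_\tau g=\fen g$.
\end{proposition}

\begin{proof}
If $C$ supports $h$ at a point near $x$, then $p_C+L\|\cdot\|\ge0$, so $C$ meets
$LB^*$. The first assertion follows because $LB^*$ is $\tau$-closed.

If $C$ supports $g$ at $y$, then $C$ meets $\fen g(y)$ by the convex sum rule.
The operator $\fen g$ is locally bounded, so its graph is
$s\times w^*$-closed. Hence $\eth_\tau g\subset\fen g$. Conversely, $\{x^*\}$
supports $g$ at $x$ whenever $x^*\in\fen g(x)$.
\end{proof}

\section{Existence of a least robust subdifferential}

An intersection of subdifferentials satisfying a minimum principle need not
satisfy that principle. Whether it does so for \Pt{} depends on two properties
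of $\tau$. A \emph{slice} of $K\in\K$ is a nonempty set of the form
$\{c\in K\mid\langle v,c\rangle<\alpha\}$, with $v\in X$ and $\alpha\in\R$.
\begin{description}[leftmargin=3em]
\item[{\rm[C]}] Every sequence in $B^*$ has a $\tau$-cluster point.
\item[{\rm[S]}] Every $K\in\K$ has a point each of whose $\tau$-neighborhoods
contains a slice of $K$.
\end{description}
The first two lemmas serve to prove that these conditions are sufficient, and
the third to prove that they are necessary.

\begin{lemma}[supporting slices]\label{lem:slice}
Let $\varphi$ be $L$-Lipschitz on an open ball $W$. There is $E\in\K$,
$E\subset LB^*$, such that every slice of $E$ contains a set supporting
$\varphi$ at a point of $W$.
\end{lemma}

\begin{proof}
Put
\[
m(v):=\inf\Bigl\{\frac{\varphi(u+tv)-\varphi(u)}{t}\Bigm| t>0,\ u,u+tv\in W\Bigr\}.
\]
Then $m$ is positively homogeneous and $|m(v)|\le L\|v\|$. It is also
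superadditive. Indeed, if $u$ and $u+t(v+w)$ lie in $W$, the path joining them by
alternating steps $tv/n$ and $tw/n$ stays in $W$ for large $n$. Summing the
increments gives $\varphi(u+t(v+w))-\varphi(u)\ge t(m(v)+m(w))$. By the
Hahn--Banach theorem, $m(v)=\min_{c\in E}\langle v,c\rangle$ for some $E\in\K$
contained in $LB^*$.

Consider a slice $\{c\in E\mid\langle v,c\rangle<\alpha\}$ and choose
$m(v)<a<b<\alpha$. The slice contains
$C:=\{c\in E\mid\langle v,c\rangle\le b\}\in\K$. There are $t_0>0$ and $u$ with
$u,u+t_0v\in W$ and $\varphi(u+t_0v)-at_0<\varphi(u)$. Hence
$s\mapsto\varphi(u+sv)-as$ attains its minimum over $[0,t_0]$ at some $t>0$. The
point $z:=u+tv$ satisfies $\varphi(z-sv)\ge\varphi(z)-as$ for $0\le s\le t$.
Therefore, whenever $z+k\in W$,
\[
\varphi(z+k)-\varphi(z)\ge\max_{0\le s\le t}\bigl(m(k+sv)-as\bigr)
=\min_{c\in E}\bigl(\langle k,c\rangle+t(\langle v,c\rangle-a)^+\bigr),
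\]
where the equality is the minimax theorem. Suppose that $2L\|k\|\le t(b-a)$. For
$c\in C$, the expression being minimized is at least $-p_C(k)$. For
$c\in E\setminus C$, it is at least $-L\|k\|+t(b-a)\ge L\|k\|\ge-p_C(k)$. Thus
$C$ supports $\varphi$ at $z$.
\end{proof}

\begin{lemma}[splitting a support]\label{lem:split}
Assume \textup{[C]} and \textup{[S]}. Let $x\in D(f)$, let $h:X\to\R$ be
Lipschitz near $x$, and let $K\in\K$ support $f+h$ at $x$. Then there is
$z^*\in\eth_\tau h(x)$ such that, for all $\varepsilon>0$ and $V\in\Nt$, the set
$K-z^*+V$ contains a set supporting $f$ at a point of $U_f(x;\varepsilon)$.
\end{lemma}

\begin{proof}
We may assume that $x=0$ and $f(0)=h(0)=0$. Choose $\rho\in(0,1)$ and $L$ so
that, on the closed ball of radius $2\rho$, the function $f$ is l.s.c., $h$ is
$L$-Lipschitz, and $f+h+p_K\ge0$. Put $F:=f+p_K+\|\cdot\|^2$ and
\[
\varphi(w):=\inf_{\|u\|\le\rho}\bigl(F(u)+h(u+w)\bigr)\qquad(\|w\|\le\rho).
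\]
Then $\varphi(0)=0$ and $\varphi$ is $L$-Lipschitz.

For large $n$, apply Lemma~\ref{lem:slice} to $\varphi$ on the ball
$\|w\|<1/n$. This gives $E_n\subset LB^*$, and [S] gives a point $c_n\in E_n$. By
[C], the sequence $(c_n)$ has a $\tau$-cluster point $z^*$. A $\tau$-open
neighborhood of $z^*$ contains $c_n$, and hence a slice of $E_n$, for infinitely
many $n$. Consequently $z^*\in\eth_\tau\varphi(0)$.

Fix $V\in\Nt$ and let $0<\delta<\rho/2$. There is $C\subset z^*+V$ supporting
$\varphi$ at a point $w_0$ with $\|w_0\|<\delta$. Choose $r\in(0,\delta)$ so that
\[
\varphi(w)+p_C(w-w_0)\ge\varphi(w_0),\qquad|p_C(w-w_0)|\le\delta
\qquad(\|w-w_0\|\le r).
\]
On the set $\{\|u\|\le\rho\}\times\{\|w-w_0\|\le r\}$, with the sum metric, the
function
\[
H(u,w):=F(u)+h(u+w)+p_C(w-w_0)
\]
is l.s.c.\ and has infimum $\varphi(w_0)$. Pick $u_0$ with
$H(u_0,w_0)<\varphi(w_0)+\delta r$. Ekeland's principle gives a point $(u,w)$
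with $\|w-w_0\|<r$ and $H(u,w)<(L+1)\delta$ that minimizes
$H+\delta\, d(\cdot,(u,w))$. Since $\|w\|<2\delta$,
\[
0\le f(u)+h(u)+p_K(u)\le(3L+2)\delta-\|u\|^2 .
\]
Thus $u\to0$, $w\to0$, and $f(u)\to0$ as $\delta\downarrow0$. In particular,
$(u,w)$ is an interior point for small $\delta$.

Compare $(u,w)$ with $(u,w+k)$ and with $(u+k,w-k)$. By the subadditivity of
$p_C$ and $p_K$, for all small $k$,
\begin{align*}
h(u+w+k)+p_C(k)+\delta\|k\|&\ge h(u+w),\\
f(u+k)+p_K(k)+p_C(-k)+(2\|u\|+3\delta)\|k\|&\ge f(u).
\end{align*}
So $C+\delta B^*$ supports $h$ at $u+w$, and $K-C+(2\|u\|+3\delta)B^*$ supports
$f$ at $u$. For small $\delta$ these sets lie in $z^*+V+V$ and in $K-z^*+V+V$,
respectively. Since $V$ is arbitrary, both assertions follow.
\end{proof}

\begin{lemma}\label{lem:ramsey}
For every $V\in\Nt$ there is $V'\in\Nt$, $V'\subset V$, such that every sequence
in $X^*\setminus V$ has a subsequence $(b_k)$ with
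$[b_j,b_k]\cap V'=\emptyset$ for all $j<k$.
\end{lemma}

\begin{proof}
Choose $V'$ so that $2V'+2V'+V'\subset V$. By Ramsey's theorem, it suffices to
rule out three vectors outside $V$, not necessarily distinct, whose three
connecting segments all meet $V'$.

Write $a\leadsto b$ if $a+\lambda b\in2V'$ for some $\lambda\in[0,1]$. If $[a,b]$
meets $V'$, division by the larger convex coefficient gives $a\leadsto b$ or
$b\leadsto a$. Three such vectors can therefore be labeled so that
$a\leadsto b\leadsto c$. Then $a-\kappa c\in2V'+2V'$ for some $\kappa\in[0,1]$,
and $\kappa>0$ because $a\notin V$. Take a convex combination
$\alpha a+\beta c\in V'$. We have
\[
(\beta+\kappa\alpha)a=\beta(a-\kappa c)+\kappa(\alpha a+\beta c),
\qquad\beta+\kappa\alpha\ge\max\{\beta,\kappa\}.
\]
Since $V'$ is balanced, $a\in2V'+2V'+V'\subset V$, a contradiction.
\end{proof}

\begin{theorem}[existence criterion]\label{thm:main}
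Let $\mathcal A_\tau$ be the class of $\tau$-robust subdifferentials on $X$ that
satisfy \Pt. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item $\mathcal A_\tau$ has a least element.
\item $\bigcap_{\partial\in\mathcal A_\tau}\partial f(0)\ne\emptyset$ for every
Lipschitz function $f:X\to\R$.
\item $\tau$ satisfies \textup{[C]} and \textup{[S]}.
\item $0\in\eth_\tau f(x)+\eth_\tau h(x)$ whenever $x\in D(f)$, $h:X\to\R$ is
Lipschitz near $x$, and $x$ is a local minimum point of $f+h$.
\item $\eth_\tau\in\mathcal A_\tau$.
\end{enumerate}
When they hold, the least element is $\eth_\tau$, and \Ft{} is equivalent to
\Pt.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:split} with $K=\{0\}$ gives (iii)$\Rightarrow$(iv).
Proposition~\ref{prop:basic} gives (iv)$\Rightarrow$(v).
Theorem~\ref{thm:intersection} gives (v)$\Rightarrow$(i) and the final assertion.
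If $f$ is $L$-Lipschitz, then $(0,L\|\cdot\|)$ is a test for $f$, so every member
of $\mathcal A_\tau$ has $\partial f(0)\ne\emptyset$. Hence (i)$\Rightarrow$(ii).

Assume (ii). We first note that for every Lipschitz $f$ there is $x^*\in X^*$
with the following property:
\begin{equation}\label{eq:forced}
\begin{gathered}
\text{for all $\varepsilon>0$ and $V\in\Nt$ there is a test $(y,g)$ for $f$}\\
\text{with $\|y\|<\varepsilon$ and $-\fen g(y)\subset x^*+V$.}
\end{gathered}
\end{equation}
Indeed, take $x^*$ in the intersection in (ii). If \eqref{eq:forced} failed for
some $\varepsilon$ and $V$, then \eqref{eq:deleted} with $U=U_f(0;\varepsilon)$
would define a member of $\mathcal A_\tau$ with $x^*\notin\partial f(0)$. We apply
\eqref{eq:forced} to three functions.

\smallskip
\emph{Step 1: polygonal paths have cluster points.}
Let $(b_k)_{k\ge0}\subset B^*$, and let $\gamma:[0,\infty)\to B^*$ be affine on
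each $[k,k+1]$, with $\gamma(k)=b_k$. We claim that $\gamma(s)$ has a
$\tau$-cluster point as $s\to\infty$. For $r>0$ and $y\ne0$ put
\[
\ell(r):=\log\bigl(1+\log^+(1/r)\bigr),\qquad a(y):=\gamma(\ell(\|y\|)),\qquad
\omega(y):=\frac{2}{1+\log^+(1/\|y\|)} .
\]
Define $h(y):=\langle y,a(y)\rangle$ and $h(0):=0$. For $u,y\ne0$,
\[
h(u)-h(y)-\langle u-y,a(y)\rangle=\langle u,a(u)-a(y)\rangle .
\]
Since $\gamma$ is $2$-Lipschitz, it follows that
\begin{equation}\label{eq:slow}
\limsup_{u\to y}\frac{|h(u)-h(y)-\langle u-y,a(y)\rangle|}{\|u-y\|}
\le\omega(y)\le2\qquad(y\ne0).
\end{equation}
Also $|h(u)|\le\|u\|$. So the pointwise Lipschitz constant of $h$ is at most $3$
everywhere, and $h$ is $3$-Lipschitz.

Choose $e\in X$ and $e^*\in X^*$ with $\|e\|=\langle e,e^*\rangle=1$. Put
\[
f(y):=h(y)-4|\langle y,e^*\rangle|,
\]
and let $x^*$ satisfy \eqref{eq:forced}. Suppose that neither $x^*+4e^*$ nor
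$x^*-4e^*$ is a cluster point of $\gamma$. Then there are $s_0$ and $V\in\Nt$ such
that $|\langle e,\cdot\rangle|<1$ on $V$ and
\begin{equation}\label{eq:avoid}
\gamma(s)\notin x^*\pm4e^*+V+V\qquad(s\ge s_0).
\end{equation}
Choose $\varepsilon$ so small that $\ell(\|y\|)\ge s_0$ and
$\omega(y)B^*\subset V$ for $0<\|y\|<\varepsilon$. Take a test $(y,g)$ as in
\eqref{eq:forced}.

If $\langle y,e^*\rangle=0$, then $f(y\pm te)\le f(y)-t$ for $t>0$, so
$g'(y;\pm e)\ge1$. Hence $\langle e,\cdot\rangle$ takes on $\fen g(y)$ a value
$\ge1$ and a value $\le-1$. This is incompatible with
$-\fen g(y)\subset x^*+V$. Therefore $\langle y,e^*\rangle$ has a sign
$\sigma\in\{-1,1\}$, and \eqref{eq:slow} gives
\[
g'(y;v)+\langle v,a(y)-4\sigma e^*\rangle+\omega(y)\|v\|\ge0\qquad(v\in X).
\]
By the convex sum rule,
$a(y)-4\sigma e^*\in-\fen g(y)+\omega(y)B^*\subset x^*+V+V$. This contradicts
\eqref{eq:avoid} and proves the claim.

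\smallskip
\emph{Step 2: condition} [C].
For a continuous concave $f$ and $\eta\ge0$, write
\[
A_\eta(y):=\{c\in X^*\mid f(u)\le f(y)+\langle u-y,c\rangle+\eta
\text{ for all }u\in X\}.
\]
These sets are convex and weak-star closed. Every test $(y,g)$ for $f$ satisfies
\begin{equation}\label{eq:super}
A_0(y)\subset-\fen g(y),
\end{equation}
because $g(u)-g(y)\ge f(y)-f(u)$ for $u$ near $y$.

Given $(a_n)_{n\ge1}\subset B^*$, put
$f(y):=\inf_n(\langle y,a_n\rangle+1/n)$, and let $x^*$ satisfy
\eqref{eq:forced}. Suppose that $x^*$ is not a $\tau$-cluster point of $(a_n)$.
Then there are $N\ge1$ and $V\in\Nt$ with $a_n\notin x^*+V$ for $n>N$. Let $V'$ be
given by Lemma~\ref{lem:ramsey}. By \eqref{eq:forced} and \eqref{eq:super}, there
is $y$ with
\[
\|y\|<1/(2N),\qquad A_0(y)\subset x^*+V' .
\]
Set $\eta_n:=\langle y,a_n\rangle+1/n-f(y)$. Then $\inf_n\eta_n=0$ and
$a_n\in A_{\eta_n}(y)$. For $n\le N$ we have $\eta_n\ge1/n-2\|y\|>0$. For $n>N$ we
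have $\eta_n>0$ because $a_n\notin A_0(y)$. Hence $\eta_n\to0$ along a
subsequence.

By Lemma~\ref{lem:ramsey}, there is a further subsequence whose polygonal path
$\gamma$ avoids the open set $x^*+V'$. Step~1 gives a $\tau$-cluster point $c$ of
$\gamma$, and $c\notin x^*+V'$. On the other hand, for every $\eta>0$ the path
eventually lies in the closed convex set $A_\eta(y)$. Thus
$c\in A_0(y)\subset x^*+V'$, a contradiction.

\smallskip
\emph{Step 3: condition} [S].
Given $K\in\K$, put $f(y):=\min_{c\in K}\langle y,c\rangle$, and let $x^*$ satisfy
\eqref{eq:forced}. For $V\in\Nt$ choose $y$ with $A_0(y)\subset x^*+V$, and
consider the slices
\[
S_n:=\{c\in K\mid\langle y,c\rangle<f(y)+1/n\}.
\]
Suppose that there were points $c_n\in S_n\setminus(x^*+V)$ for all $n$. By [C]
they would have a $\tau$-cluster point $c\in K\setminus(x^*+V)$ with
$\langle y,c\rangle=f(y)$. But then $c\in A_0(y)$, which is impossible. So $x^*+V$
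contains a slice of $K$. Finally, $x^*\in K$ because $K$ is $\tau$-closed.
\end{proof}

Robustness, tests, and \Pt{} also make sense on a Fr\'echet space, that is, a
complete metrizable locally convex space. The next result shows that
Theorem~\ref{thm:main} already contains all the positive cases in that class.

\begin{theorem}[nonnormable spaces]\label{thm:frechet}
Let $X$ be a nonnormable Fr\'echet space and let $\tau\supset w^*$ be a linear
topology on $X^*$. Then there is no least $\tau$-robust subdifferential
satisfying \Pt.
\end{theorem}

\begin{proof}
By Eidelheit's theorem \cite{Eidelheit}, there is a continuous linear map
$Q:y\mapsto(y_n)_{n\ge0}$ from $X$ onto the space of all real sequences with the
product topology. It is open. Consider the continuous function
\[
f(y):=-|y_0|\Bigl(2+\sum_{n\ge1}2^{-n}\tanh y_n\Bigr),
\]
and let $(y,g)$ be a test for $f$. Since $g$ is convex and bounded near $y$, there
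is a continuous seminorm $q$ with $f(y+v)\ge f(y)-q(v)$ whenever $q(v)\le1$. The
neighborhood $Q(\{q<1\})$ contains the $n$th coordinate axis for some $n\ge1$.
Hence there are vectors $v_k$ with $q(v_k)\to0$ that $Q$ maps to the $n$th unit
vector. As
\[
f(y+v_k)-f(y)=-2^{-n}|y_0|\bigl(\tanh(y_n+1)-\tanh y_n\bigr),
\]
we conclude that $y_0=0$.

Fix $e$ with $Qe=(1,0,0,\dots)$. Then $f(y\pm te)\le f(y)-t$ for $t>0$, so
$g'(y;\pm e)\ge1$. Thus $-\fen g(y)$ meets both half-spaces
$H_\pm:=\{x^*\mid\pm\langle e,x^*\rangle\ge1\}$. Put $\partial_\pm f\equiv H_\pm$
and $\partial_\pm h\equiv X^*$ for $h\ne f$. Both subdifferentials are
$\tau$-robust and satisfy \Pt. A least one would have
$\partial f(0)\subset H_+\cap H_-=\emptyset$. This violates \Pt, since
$f(y)+3|y_0|$ is minimal at $0$.
\end{proof}

\section{Comparisons, examples, and calculus}

\subsection{The usual dual topologies}

Call $\tau$ \emph{admissible} if the conditions of Theorem~\ref{thm:main} hold.
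Let $\tau_c$ be the topology of uniform convergence on norm compact subsets of
$X$. It agrees with $w^*$ on $B^*$.

\begin{corollary}\label{cor:topologies}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item If $\tau=w^*$ on $B^*$, then $\tau$ is admissible. The converse holds when
$X$ is separable.
\item Let $\beta$ be a family of bounded sets covering $X$. The topology of
uniform convergence on $\beta$ is admissible if and only if every member of
$\beta$ is relatively norm compact.
\item The norm topology is admissible if and only if $\dim X<\infty$. The Mackey
topology $\mu(X^*,X)$ is admissible if and only if $X$ has the Schur property.
The weak topology $\sigma(X^*,X^{**})$ is admissible if and only if $X$ is
reflexive.
\item If $X$ is Asplund, then $\tau$ is admissible if and only if every weak-star
null sequence is $\tau$-null.
\end{enumerate}
\end{corollary}

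\begin{proof}
Under [C], every weak-star convergent sequence is $\tau$-convergent. Indeed, each
of its subsequences has a $\tau$-cluster point, which must be the weak-star limit.
This proves necessity in (d). It also proves the converse in (a), since
$(B^*,w^*)$ is metrizable for separable $X$.

If $\tau=w^*$ on $B^*$, then [C] follows from Alaoglu's theorem. Condition [S]
follows from Choquet's lemma, by which the slices containing an extreme point of
$K$ form a base of its relative weak-star neighborhoods. This gives (a) and
sufficiency in (b).

If $A\in\beta$ is not relatively compact, the canonical operator
$\ell^1(A)\to X$ is not compact. By Schauder's theorem, neither is its adjoint.
So $B^*$ contains a sequence that is uniformly separated for the seminorm
$\sup_{a\in A}|\langle a,\cdot\rangle|$, and [C] fails. This completes (b).

The first two assertions in (c) are cases of (b), since the Schur property means
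that weakly compact sets are norm compact. The third follows from (a) and the
Eberlein--\v{S}mulian theorem.

Finally, in the dual of an Asplund space $B^*$ is weak-star sequentially compact,
and every $K\in\K$ has a weak-star strongly exposed point
\cite{FabianBook,Phelps}. These facts give [C] and [S] in (d).
\end{proof}

\subsection{Approximate and limiting subdifferentials}

Let $\fsub$ be the Fr\'echet subdifferential and $\iota_S$ the indicator function
of a set $S$. Ioffe's $A$-subdifferential \cite{Ioffe1986} is
\[
\asub f(x):=\bigcap_{Y}\ s\times w^*\text{-}\Limsup_{y\to x}
\fsub(f+\iota_{y+Y})(y),
\]
where $Y$ ranges over the finite-dimensional subspaces of $X$ and $y\to x$ in
$D(f)$. We use Fabian's fuzzy sum rule \cite{Fabian1989}: on an Asplund space,
$\fsub$ satisfies \Ft{} for $\tau=s^*$, and hence for every $\tau$.

\begin{proposition}\label{prop:compare}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
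\item If $X$ is Asplund, then $\eth_\tau=\fsub^{\,\tau}$ for every $\tau$.
\item On every Banach space, $\eth_{w^*}=\asub$.
\item If $f$ is Lipschitz near $x$, then $\eth_{\tau_c}f(x)=\asub f(x)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By \eqref{eq:core}, $\fsub\subset\eth$. Both inclusions now follow from
Theorem~\ref{thm:intersection}.

(b) The sets $\varepsilon B^*+Y^\perp$ form a base of weak-star neighborhoods of
$0$. Let $x^*\in\eth_{w^*}f(x)$. Given $Y$ and $\varepsilon$, some subset of
$x^*+\varepsilon B^*+Y^\perp$ supports $f$ at a point $y\in U_f(x;\varepsilon)$.
Then $y$ locally minimizes $f-x^*+\varepsilon\|\cdot-y\|$ on $y+Y$. The fuzzy sum
rule in $Y$ and the Hahn--Banach theorem give $y'\in U_f(x;2\varepsilon)$ and an
element of $\fsub(f+\iota_{y'+Y})(y')$ within $2\varepsilon$ of $x^*$. Hence
$x^*\in\asub f(x)$.

Conversely, let $x^*\in\asub f(x)$. Given $Y$ and $\varepsilon$, choose
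$y\in U_f(x;\varepsilon)$ and $y^*\in\fsub(f+\iota_{y+Y})(y)$ with
$y^*\in x^*+\varepsilon B^*+Y^\perp$. On a small closed ball $M$ about $y$, the
function $G:=f-y^*+\varepsilon\|\cdot-y\|$ is l.s.c.\ and bounded below, and $y$ is
its only minimizer on $M\cap(y+Y)$. Put $G_n:=G+n\dist(\cdot,y+Y)$. Ekeland's
principle gives $z_n\in M$ with $G_n(z_n)\le G(y)$ that minimizes
$G_n+\varepsilon\|\cdot-z_n\|$ on $M$. Then $\dist(z_n,y+Y)\to0$, so $(z_n)$ is
relatively compact. Lower semicontinuity yields $z_n\to y$ and $f(z_n)\to f(y)$.
For large $n$, the set
\[
y^*+2\varepsilon B^*+n(B^*\cap Y^\perp)\subset x^*+3\varepsilon B^*+Y^\perp
\]
supports $f$ at $z_n$. Hence $x^*\in\eth_{w^*}f(x)$.

(c) Clearly $\eth_{\tau_c}\subset\eth_{w^*}$. Since $\tau_c$ is admissible,
Theorem~\ref{thm:intersection} shows that $\eth_{w^*}$ lies in the weak-star graph
closure of $\eth_{\tau_c}$. Near $x$ the values of $\eth_{\tau_c}f$ lie in a fixed
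ball, on which $\tau_c=w^*$. So this closure adds nothing at $x$.
\end{proof}

\begin{example}\label{ex:examples}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item \emph{The core can be empty everywhere.}
The norm of $\ell^1$ is nowhere Fr\'echet differentiable. Hence $f=-\|\cdot\|$
has $\eth f\equiv\emptyset$ by \cite[Proposition~17(d)]{Voisei}, and
\eqref{eq:voisei} gives no information. By Theorem~\ref{thm:main},
$\eth_{\tau_c}f(x)\ne\emptyset$ for all $x$.

\item \emph{Compact convergence improves on $\asub$.}
In $X=\ell^2$ let $\zeta(t):=(t,t^2,t^3,\dots)$ and
$S:=\zeta([-\frac12,\frac12])$. Then
\[
\eth_{\tau_c}\iota_S(0)=\zeta'(0)^\perp,\qquad\asub\iota_S(0)=\ell^2 .
\]
Indeed, $\fsub\iota_S(\zeta(t))=\zeta'(t)^\perp$ for $|t|<\frac12$, and
Proposition~\ref{prop:compare}(a) applies. The vectors $\zeta'(t)$ lie in a
compact set, so the relation $\langle\zeta'(t),x^*\rangle=0$ passes to
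$\tau_c$-limits. This gives the first equality. The vectors $\zeta'(t)$ are also
linearly independent. Given a finite-dimensional $Y$, we therefore have
$\zeta'(t)\notin Y$ for all small $t\ne0$. Every $x^*$ then agrees on $Y$ with an
element of $\zeta'(t)^\perp$, which gives the second equality.

\item \emph{Compactness of $B^*$ is not necessary.}
On the dual of the Asplund space $C[0,\omega_1]$, let $\tau$ be generated by $w^*$
and the functional $\mu\mapsto\mu(\{\omega_1\})$. As is well known, this
functional is weak-star sequentially continuous: for a given sequence of measures
it equals $\mu((\alpha,\omega_1])$ for some $\alpha<\omega_1$. So $\tau$ is
admissible by Corollary~\ref{cor:topologies}(d). The net of Dirac measures
$(\delta_\alpha)_{\alpha<\omega_1}$ has no $\tau$-cluster point.

\item \emph{If a measurable cardinal exists,} [C] \emph{does not imply} [S].
Let $\mathcal U$ be a countably complete free ultrafilter on $\Gamma$, let
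$X=\ell^1(\Gamma)$, and let $\tau$ be generated by $w^*$ and $\lim_{\mathcal U}$.
The terms of a sequence in $B^*$ are all constant on one set $A\in\mathcal U$. The
functions constant on $A$ form a weak-star closed subspace on which $\tau=w^*$,
so [C] holds. Elements of $X$ have countable support, so $\lim_{\mathcal U}$ takes
both values $\pm1$ on every slice of $B^*$. Thus [S] fails.
\end{enumerate}
\end{example}

\subsection{An exact sum rule}

The smaller subdifferential of Example~\ref{ex:examples}(b) still has the basic
calculus rule of the approximate subdifferential.

\begin{proposition}\label{prop:sum}
Suppose that $\tau=w^*$ on $B^*$. If $x\in D(f)$ and $h:X\to\R$ is Lipschitz near
$x$, then
\[
\eth_\tau(f+h)(x)\subset\eth_\tau f(x)+\eth_\tau h(x).
\]
\end{proposition}

\begin{proof}
Let $x^*\in\eth_\tau(f+h)(x)$. Direct the pairs $i=(\varepsilon,V)$, with
$\varepsilon>0$ small and $V\in\Nt$, by letting both entries shrink. For each $i$,
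some $K_i\subset x^*+V$ supports $f+h$ at a point
$y_i\in U_{f+h}(x;\varepsilon)$, and $y_i\to x$ in $D(f)$.
Lemma~\ref{lem:split} gives $z_i^*\in\eth_\tau h(y_i)$ and a subset of
$x^*-z_i^*+V+V$ supporting $f$ at a point of $U_f(y_i;\varepsilon)$. The net
$(z_i^*)$ is bounded by Proposition~\ref{prop:basic}, so a subnet
$\tau$-converges to some $z^*$. Robustness gives $z^*\in\eth_\tau h(x)$, and the
definition of the $\tau$-core gives $x^*-z^*\in\eth_\tau f(x)$.
\end{proof}

\section{Conclusion and open questions}

The existence of a least robust abstract subdifferential is a property of the
dual topology, expressed by [C] and [S]. Whenever the least subdifferential
exists, it is the $\tau$-core. Among topologies of uniform convergence on bounded
sets, it exists up to compact convergence and no further.

Three questions remain. First, sequential graph closures are outside the scope
of Theorem~\ref{thm:main}, and it would be useful to have a criterion for them
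beyond the Asplund setting of \cite{MS}. Second, we do not know whether the
measurable cardinal can be avoided in Example~\ref{ex:examples}(d). Third, the
metric form of the minimality theorem \cite[Theorem~3]{Voisei} also applies to
complete metrizable spaces that are not locally convex, and the existence problem
for those spaces is not treated here.

\end{document}
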